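\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\Lcl}{L_{\mathrm{cl}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\norm}[1]{\|#1\|}

\title{Short Proofs of Tempered and Benign Overfitting\\ in ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that fits noisy labels may have a test error that is neither optimal nor trivial. Kornowski, Yehudai and Shamir proved that this ``tempered'' behavior occurs for 2-layer ReLU networks with one-dimensional inputs: at noise level $p$, every KKT point of the max-margin problem has clean test error between $\Omega(p^5)$ and $O(\sqrt p)$, up to a sampling term. Their proof relies on a bound on the number of linear regions and on VC theory. We give a self-contained proof of about a page, based on subtracting the stationarity equations of two neurons. It yields the stronger bounds $p^2$ and $2p$. A second use of the same subtraction shows that the error converges to exactly $p$. We also give one short argument for both of their benign overfitting theorems in high dimensions, with no assumption on the norm or the width of the network.
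\end{abstract}

\section{Introduction}

Neural networks are often trained until they fit every training label, including the corrupted ones. The cost of doing so may vanish, which is known as benign overfitting \citep{bartlett}. It may also settle at a level that depends on the amount of noise, which \citet{mallinar} call tempered overfitting.

\citet{kys} established both behaviors for 2-layer ReLU classifiers, in a model where the true label is always $+1$ and each training label is flipped with probability $p$. Our main subject is their Theorem 3.1, which concerns $m$ inputs drawn uniformly from $[0,1]$. It provides absolute constants $c,C>0$ such that, with probability at least $1-\delta$, the clean test error of every KKT point $\btheta$ of the max-margin problem satisfies
\begin{equation}\label{eq:target}
c\left(p^5-\sqrt{\frac{\log(m/\delta)}{m}}\right)\le \Lcl(N_\btheta)\le C\left(\sqrt p+\sqrt{\frac{\log(m/\delta)}{m}}\right).
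\end{equation}
The two inequalities were proved separately, and each imports a structural result of \citet{safran}. The lower bound uses their Lemma E.6, on breakpoints within a run of equal labels, along with estimates for ordered spacings. The upper bound uses their Theorem 4.2, on the number of linear regions of a KKT point, along with a VC generalization bound. We show that one elementary observation gives both inequalities.

\paragraph{Our contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of tempered overfitting (Theorem~\ref{thm:main}).} We prove Eq.~(\ref{eq:target}) with $c=C=6$, and with $p^2$ and $p$ in place of $p^5$ and $\sqrt p$. The proof consists of one inner product, a pigeonhole argument over three neurons, and routine concentration. It is contained in Appendix~\ref{app:main} and does not depend on the two results below.

\item \textbf{The exact error (Theorem~\ref{thm:exact}).} With one more lemma, we show that every KKT point has error $p+O(\sqrt{\log(m/\delta)/m})$. \citet[Theorem 3.2]{kys} obtained the order $\Theta(p)$ for local minima, and asked whether that assumption can be weakened.

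\item \textbf{A short proof of benign overfitting (Theorem~\ref{thm:benign}).} In high dimensions, a single computation gives Theorems 4.1 and 4.3 of \citet{kys}. It applies to every KKT point, every width and every $p<\frac12$.
\end{itemize}

\subsection{Related work}

The closest work is \citet{safran}, who bounded the number of linear regions of a univariate KKT point by $32r+67$ whenever a network of width $r$ classifies the data. The idea of using stationarity to restrict the breakpoints in a run of equal labels is theirs. The idea of bounding the test error by the lengths of the gaps with a given label pattern comes from \citet{kys}, who also showed that a \emph{local minimum} is nonnegative between adjacent positive samples. We are not aware of another proof of Eq.~(\ref{eq:target}) for arbitrary KKT points.

More is known under stronger assumptions. \citet{boursier} showed that penalizing the biases makes minimal-norm univariate interpolators sparse. Our Lemma~\ref{lem:pair} is related to the principle, used there, that a minimizer has at most one breakpoint per activation pattern. \citet{drabik} recently characterized the minimal-norm univariate classifiers, for data with label switches on both sides of the origin. These classifiers interpolate linearly across each label switch, and are concave on positive runs and convex on negative runs. Their characterization covers all KKT points if a free skip connection is added, and they show that suboptimal KKT points can exist without one. Our proof of Theorem~\ref{thm:exact} recovers this shape for arbitrary KKT points, without a skip connection, outside a small set. It borrows the device of reversing a neuron at the cost of an affine term. For univariate regression, see \citet{joshi}.

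In high dimensions, \citet{frei} derived benign overfitting of leaky ReLU networks from the KKT conditions and near-orthogonality of the data. We use the same two ingredients, and we follow \citet{kys} in showing that the biases determine the prediction at a fresh point. Our simplification is to sum over the neurons before estimating the multipliers.

\section{Preliminaries}

\paragraph{Notation.}
Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, $[m]=\{1,\dots,m\}$, and $\sigma(z)=\max\{0,z\}$. Logarithms are natural.

\paragraph{Setting.}
The sample $(\bx_i,y_i)_{i=1}^m$ consists of $m\ge2$ independent pairs.\footnote{Eq.~(\ref{eq:target}) implicitly requires $m\geq 2$. For $m=1$ the error is $0$ or $1$, while the sampling term vanishes as $\delta\to1$.} The inputs are uniform on $[0,1]$ in Section~\ref{sec:tempered}, and uniform on the unit sphere $\mathbb S^{d-1}$ in Section~\ref{sec:benign}. Independently of the input, each label is $-1$ with probability $p\in[0,\frac12)$ and $+1$ otherwise. A network of width $n$ and its clean test error are
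\[
N_\btheta(\bx)=\sum_{j=1}^n v_j\sigma(\bw_j\cdot\bx+b_j),\qquad \Lcl(N_\btheta)=\Pr_{\bx}[N_\btheta(\bx)\le0],
\]
where $\btheta=(v_j,\bw_j,b_j)_{j=1}^n$ and $\bx$ is a fresh input. We call $s_j=\sign(v_j)$ the \emph{sign} of neuron $j$.

\paragraph{Implicit bias.}
Once the exponential or logistic loss is small enough, gradient flow converges in direction to a KKT point of
\begin{equation}\label{eq:margin}
\min\ \norm{\btheta}^2\quad\text{s.t.}\quad y_iN_\btheta(\bx_i)\ge1\quad\forall i\in[m]
\end{equation}
\citep{lyu,ji}. We only need the definition. A KKT point is a feasible $\btheta$ for which there are $\lambda_1,\dots,\lambda_m\ge0$ such that
\begin{gather}
(\bw_j,b_j)=v_j\sum_{i=1}^m\lambda_iy_i\sigma'_{ij}\,(\bx_i,1),\label{eq:hidden}\\
v_j=\sum_{i=1}^m\lambda_iy_i\,\sigma(\bw_j\cdot\bx_i+b_j),\label{eq:output}\\
\lambda_i>0\ \Longrightarrow\ y_iN_\btheta(\bx_i)=1.\label{eq:slack}
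\end{gather}
Here $\sigma'_{ij}$ is $1$ if $\bw_j\cdot\bx_i+b_j>0$, is $0$ if $\bw_j\cdot\bx_i+b_j<0$, and may be any number in $[0,1]$ otherwise. Samples with $\lambda_i>0$ are \emph{support vectors}. Taking the inner product of Eq.~(\ref{eq:hidden}) with $(\bw_j,b_j)$ and using Eq.~(\ref{eq:output}) gives the familiar balance identity
\begin{equation}\label{eq:balance}
\norm{\bw_j}^2+b_j^2=v_j^2.
\end{equation}

\paragraph{Concentration.}
We use the inequality of \citet{mcdiarmid}: if $F$ is a function of $m$ independent variables, and changing one variable changes $F$ by at most $c$, then each of the events $F\ge\mathbb EF+t$ and $F\le\mathbb EF-t$ has probability at most $e^{-2t^2/(mc^2)}$. In high dimensions we also use the spherical cap bound \citep[Lemma 2.2]{ball}: for a unit vector $\mathbf u$, a uniform $\bx\in\mathbb S^{d-1}$ and $0\le t<1$, we have $\Pr[|\mathbf u\cdot\bx|\ge t]\le2e^{-dt^2/2}$.

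\section{Tempered overfitting in one dimension}\label{sec:tempered}

In this section the inputs are uniform on $[0,1]$. Fix $\delta\in(0,1)$ and put
\[
\eta=\sqrt{\frac{\log(m/\delta)}{m}}.
\]

\begin{theorem}\label{thm:main}
Let $d=1$ and $p\in[0,\frac12)$. With probability at least $1-\delta$, every KKT point $\btheta$ of Problem~(\ref{eq:margin}), of any width, satisfies
\[
p^2-6\eta\ \le\ \Lcl(N_\btheta)\ \le\ 2p+6\eta.
\]
\end{theorem}

Since $p^2\ge6p^5$ and $2p\le6\sqrt p$, this gives Eq.~(\ref{eq:target}) with $c=C=6$.

The proof is in Appendix~\ref{app:main}, and its idea is as follows. If two neurons face the same way, then subtracting their stationarity equations cancels every sample except those between their breakpoints. One inner product then shows that the sign of each neuron occurs as the label of such a sample. Now suppose the network rises, dips, rises and falls on an interval that contains only positive samples. This takes three neurons, with signs $-,+,-$. Two of them face the same way, and one of these two is negative, so the interval contains a negative sample after all. Thus the network is positive on essentially every gap between two positive samples, and by symmetry it is negative on essentially every gap between two negative samples. These two families of gaps have total lengths close to $(1-p)^2$ and $p^2$.

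This argument says nothing about gaps whose endpoints have different labels. It turns out that the network changes sign at the midpoint of almost all of them, which determines the limiting error.

\begin{theorem}\label{thm:exact}
Let $d=1$ and $p\in[0,\frac12)$. With probability at least $1-\delta$, every KKT point $\btheta$ of Problem~(\ref{eq:margin}), of any width, satisfies
\[
|\Lcl(N_\btheta)-p|\le101\eta.
\]
\end{theorem}

Up to the constant in front of the sampling term, this extends \citet[Theorem 3.2]{kys} from local minima to all KKT points. The proof, in Appendix~\ref{app:exact}, applies the subtraction to neurons that may face opposite ways. An extra vector is then left over. Since it is the same vector for all pairs of neurons, it can interfere only near two points of $[0,1]$. Away from these points and from the boundary, the network agrees with the nearest neighbor rule, whose clean error tends to $p$ \citep{cover}.

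\section{Benign overfitting in high dimensions}\label{sec:benign}

In this section the inputs are uniform on $\mathbb S^{d-1}$. We also allow the variant of Problem~(\ref{eq:margin}) in which the output weights are fixed. Its KKT points are defined by omitting Eq.~(\ref{eq:output}).

\begin{theorem}\label{thm:benign}
Let $p\in[0,\frac12)$, $\kappa=1-2p$ and $\zeta=\exp\big(-\frac{\kappa^2d}{512m^2}\big)$. With probability at least $1-e^{-\kappa^2m/8}-m^2\zeta$, every KKT point $\btheta$ of Problem~(\ref{eq:margin}), of any width and with trained or fixed output weights, satisfies $\Lcl(N_\btheta)\le2m\zeta$.

In particular, there is an absolute constant $C$ such that for $\epsilon,\delta\in(0,1)$, if
\[
p\le\tfrac14,\qquad m\ge64\log(1/\delta),\qquad d\ge Cm^2\log(m/\epsilon)\log(m/\delta),
\]
then with probability at least $1-\delta$ every such point has $\Lcl(N_\btheta)\le\epsilon$.
\end{theorem}

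With suitable constants, the hypotheses of either Theorem 4.1 or Theorem 4.3 of \citet{kys} imply the three displayed conditions, so both theorems follow. The former also assumes that $\norm{\btheta}^2$ is within a factor $O(1/\sqrt p)$ of optimal. The latter assumes fixed output weights, $p=O(1/n^2)$ and $d=\widetilde\Omega(m^4n^4)$.

The proof is in Appendix~\ref{app:benign}. Near-orthogonality prevents any bias from being very negative, and this lets us remove the ReLUs at a small cost. The output is then about $B+y_iA_i$ at the $i$th sample and about $B$ at a fresh point, where $A_i\ge0$ and $B=\sum_iy_iA_i$. The margin conditions force $B$ to be close to the average label, which is positive.

\section{Discussion}

In both regimes, the KKT conditions alone determine the limiting error. In one dimension the network predicts like the nearest neighbor, and in high dimensions it predicts the majority label. The identity behind Lemma~\ref{lem:pair} holds in every dimension, but the pigeonhole step uses the fact that a univariate neuron can face only two ways. Our arguments therefore do not address fixed dimensions $d\ge2$, or dimensions that grow more slowly than $m^2$.

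\begin{thebibliography}{13}

\bibitem[Ball(1997)]{ball}
K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.

\bibitem[Bartlett et~al.(2020)]{bartlett}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 2020.

\bibitem[Boursier and Flammarion(2023)]{boursier}
E.~Boursier and N.~Flammarion. Penalising the biases in norm regularisation enforces sparsity. In \emph{NeurIPS}, 2023. arXiv:2303.01353.

\bibitem[Cover and Hart(1967)]{cover}
T.~Cover and P.~Hart. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}, 1967.

\bibitem[Drabik et~al.(2026)]{drabik}
K.~Drabik, B.~Lewis, A.~Puch, E.~Boursier, P.~Hofman, M.~Englert, and R.~Lazi\'c. Minimal-norm univariate two-layer ReLU classification: Exact solutions and global optimality with skip connections. arXiv:2609.28438, 2026.

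\bibitem[Frei et~al.(2023)]{frei}
S.~Frei, G.~Vardi, P.~L. Bartlett, and N.~Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. In \emph{COLT}, 2023.

\bibitem[Ji and Telgarsky(2020)]{ji}
Z.~Ji and M.~Telgarsky. Directional convergence and alignment in deep learning. In \emph{NeurIPS}, 2020.

\bibitem[Joshi et~al.(2024)]{joshi}
N.~Joshi, G.~Vardi, and N.~Srebro. Noisy interpolation learning with shallow univariate ReLU networks. In \emph{ICLR}, 2024.

\bibitem[Kornowski et~al.(2023)]{kys}
G.~Kornowski, G.~Yehudai, and O.~Shamir. From tempered to benign overfitting in ReLU neural networks. In \emph{NeurIPS}, 2023. arXiv:2305.15141.

\bibitem[Lyu and Li(2020)]{lyu}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020.

\bibitem[Mallinar et~al.(2022)]{mallinar}
N.~Mallinar, J.~Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin, and P.~Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. In \emph{NeurIPS}, 2022.

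\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Safran et~al.(2022)]{safran}
I.~Safran, G.~Vardi, and J.~D. Lee. On the effective number of linear regions in shallow univariate ReLU networks: Convergence guarantees and implicit bias. In \emph{NeurIPS}, 2022. arXiv:2205.09072.

\end{thebibliography}

\appendix

\section{Proofs of tempered overfitting}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Sort the sample, so that almost surely $0=:x_0<x_1<\dots<x_m<x_{m+1}:=1$. The sorted labels are still i.i.d.\ and independent of the inputs. The $m+1$ intervals $[x_i,x_{i+1}]$ are the \emph{gaps}. For $y\in\{\pm1\}$, a \emph{$y$-gap} is a gap whose endpoints are both samples labeled $y$.

Fix a KKT point, and write $N=N_\btheta$ and $\bz(t)=(t,1)$. Neurons with $w_j=0$ are constant in $x$, and below we consider only those with $w_j\ne0$. Such a neuron has a \emph{breakpoint} $t_j=-b_j/w_j$ and an \emph{orientation} $\sign(w_j)$. At $t_j$ it changes the slope of $N$ by $v_j|w_j|$. Hence the slope increases only at breakpoints of positive neurons, and decreases only at breakpoints of negative neurons. By Eqs.~(\ref{eq:balance}) and~(\ref{eq:hidden}), $\be_j=(w_j,b_j)/|v_j|$ is a unit vector and
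\begin{equation}\label{eq:unit}
s_j\be_j=\sum_i\lambda_iy_i\sigma'_{ij}\,\bz(x_i).
\end{equation}

\begin{lemma}\label{lem:pair}
If neurons $j,k$ have the same orientation and $t_j\ne t_k$, then the closed interval between $t_j$ and $t_k$ contains a sample labeled $s_j$.
\end{lemma}

\begin{proof}
Subtract Eq.~(\ref{eq:unit}) for $k$ from Eq.~(\ref{eq:unit}) for $j$, and take the inner product with $s_j\be_j$:
\[
1-s_js_k\,\be_j\cdot\be_k=\sum_i\lambda_i\,s_jy_i\,\Big[(\sigma'_{ij}-\sigma'_{ik})\,\be_j\cdot\bz(x_i)\Big].
\]
The left side is positive, because $t_j\neq t_k$ implies $\be_j\ne\pm\be_k$. Each bracket is nonnegative, because $\sigma'_{ij}=1$ when $\be_j\cdot\bz(x_i)>0$ and $\sigma'_{ij}=0$ when $\be_j\cdot\bz(x_i)<0$. The bracket vanishes for $x_i$ outside the interval, since there the two neurons are both active or both inactive. So some $x_i$ in the interval has $s_jy_i=1$.
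\end{proof}

\begin{lemma}\label{lem:dip}
For each $y\in\{\pm1\}$, we have $yN\ge1$ throughout every $y$-gap, with at most two exceptions.
\end{lemma}

\begin{proof}
Call a point \emph{low} if $yN<1$ there. Suppose three different $y$-gaps contain low points $u_1<u_2<u_3$, and let $[x_i,x_{i+1}]$ be the gap containing $u_2$. Every sample labeled $-y$ is low. If there are such samples in $(u_1,x_i)$, replace $u_1$ by the last one. If there are such samples in $(x_{i+1},u_3)$, replace $u_3$ by the first one. Now $(u_1,u_3)$ contains no sample labeled $-y$.

Along $u_1<x_i<u_2<x_{i+1}<u_3$, the values of $yN$ go up, down, up and down. So its slope is in turn positive, negative, positive and negative at some four points of $(u_1,u_3)$. Hence there are three neurons with distinct breakpoints in $(u_1,u_3)$ and with signs $-y,y,-y$. Two of them have the same orientation, and at least one of these two has sign $-y$. Lemma~\ref{lem:pair} then gives a sample labeled $-y$ in $(u_1,u_3)$, a contradiction.
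\end{proof}

Let $Q_y$ be the total length of the $y$-gaps, and let $\Delta$ be the largest length of a gap. Neither depends on $\btheta$. Put $q_{+1}=1-p$ and $q_{-1}=p$.

\begin{lemma}\label{lem:gaps}
Suppose $\eta<\frac16$. With probability at least $1-\delta/2$, we have $\Delta\le\eta$ and $|Q_y-q_y^2|\le4\eta$ for both values of $y$.
\end{lemma}

\begin{proof}
Note that $e^{-m\eta^2}=\delta/m$, that $m>36\log2>24$, and that $\eta\ge1/\sqrt m$. The vector of gap lengths is uniform on the simplex, so its coordinates are exchangeable. In particular,
\[
\Pr[\Delta>\eta]\le(m+1)(1-\eta)^m\le(m+1)(\delta/m)^6\le\delta/m.
\]
The number $K$ of $y$-gaps has mean $(m-1)q_y^2$, and changing one label changes it by at most $2$. By McDiarmid's inequality, $|K/m-q_y^2|\le2\eta+1/m\le3\eta$ except with probability $2e^{-2m\eta^2}\le\delta/m$.

Condition on the labels, and let $k$ be the value of $K$. By exchangeability, $Q_y$ is distributed as the total length $x_k$ of the first $k$ gaps. If $x_k>k/m+\eta$, then fewer than $k$ inputs lie in $[0,k/m+\eta]$. If $x_k<k/m-\eta$, then at least $k$ lie in $[0,k/m-\eta]$. In either case a binomial count deviates from its mean by at least $m\eta$. So $|Q_y-k/m|\le\eta$ except with probability $2e^{-2m\eta^2}\le\delta/m$.

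The failure probabilities add up to at most $5\delta/m\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eta\ge\frac16$ there is nothing to prove. Otherwise, on the event of Lemma~\ref{lem:gaps}, Lemma~\ref{lem:dip} shows that every KKT point satisfies
\[
p^2-6\eta\ \le\ Q_{-1}-2\Delta\ \le\ \Lcl(N)\ \le\ 1-Q_{+1}+2\Delta\ \le\ 2p+6\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We keep the notation above and again fix a KKT point. The first step is a version of Lemma~\ref{lem:pair} with no condition on the orientations.

\begin{lemma}\label{lem:opposite}
For every $r\in(0,1]$ there is a set $E\subset[0,1]$, covered by two intervals of length $4.5r$, with the following property. If neurons $j,k$ have opposite signs, $0\le t_k-t_j\le r$ and $[t_j,t_k]\subset[0,1]\setminus E$, then $[t_j,t_k]$ contains support vectors of both labels.
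\end{lemma}

\begin{proof}
Let $\bnu(t)=(1,-t)/\sqrt{1+t^2}$. This unit vector is orthogonal to $\bz(t)$, and $\bnu(\tan\phi)=(\cos\phi,-\sin\phi)$ for $\phi\in[0,\pi/4]$. Define
\[
\ba=\sum_i\lambda_iy_i\,\bz(x_i),\qquad E=\{t\in[0,1]:\ 2-r^2\le|\ba\cdot\bnu(t)|\le2\}.
\]
If $w_j>0$, then $\be_j=\bnu(t_j)$, and we put $o_j=0$ and $\rho_{ij}=\sigma'_{ij}$. If $w_j<0$, then $\be_j=-\bnu(t_j)$, and we put $o_j=1$ and $\rho_{ij}=1-\sigma'_{ij}$. In both cases $\rho_{ij}\in[0,1]$ equals $1$ for $x_i>t_j$ and $0$ for $x_i<t_j$, and Eq.~(\ref{eq:unit}) becomes $s_j\bnu(t_j)+o_j\ba=\sum_i\lambda_iy_i\rho_{ij}\bz(x_i)$. Since $s_k=-s_j$, subtraction gives
\[
s_j\big(\bnu(t_j)+\bnu(t_k)\big)+(o_j-o_k)\,\ba=\sum_{i:\,x_i\in[t_j,t_k]}\lambda_iy_i(\rho_{ij}-\rho_{ik})\,\bz(x_i).
\]
Suppose $[t_j,t_k]$ does not contain support vectors of both labels. Then the right side is a multiple, possibly zero, of $\bz(\tau)$ for some $\tau\in[t_j,t_k]$. This is immediate if $t_j=t_k$. Otherwise $\rho_{ij}\ge\rho_{ik}$, so the nonzero coefficients share a sign, and $\tau$ can be taken to be a weighted mean of the $x_i$. Taking the inner product with $\bnu(\tau)$ yields
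\[
|o_j-o_k|\,|\ba\cdot\bnu(\tau)|=\bnu(t_j)\cdot\bnu(\tau)+\bnu(t_k)\cdot\bnu(\tau)\in[2-r^2,2],
\]
because each of the two terms is the cosine of an angle of size at most $r$. Thus $|o_j-o_k|=1$ and $\tau\in E$, contrary to the assumption.

It remains to cover $E$. If $E$ is nonempty, then $\norm{\ba}\ge1$. Write $|\ba\cdot\bnu(\tan\phi)|=\norm{\ba}\cos\psi(\phi)$, where $\psi(\phi)\in[0,\pi/2]$ is the distance from $\phi$ to a fixed translate of $\pi\mathbb Z$. The interval $[0,\pi/4]$ splits into at most two pieces, on each of which $\psi$ is affine with slope $\pm1$. If two points of $E$ come from the same piece and have values $\psi\le\psi'$, then
\[
r^2\ge\cos\psi-\cos\psi'=2\sin\frac{\psi'+\psi}{2}\sin\frac{\psi'-\psi}{2}\ge\frac{2(\psi'-\psi)^2}{\pi^2}.
\]
As $\tan$ is $2$-Lipschitz on $[0,\pi/4]$, the two points are at distance at most $\sqrt2\pi r<4.5r$.
\end{proof}

\begin{proposition}\label{prop:nn}
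Suppose every closed subinterval of $[0,1]$ of length $h>0$ contains samples of both labels. Then, outside a set of measure at most $24h$, the sign of $N(x)$ is the label of the sample nearest to $x$.
\end{proposition}

\begin{proof}
We may assume $h<\frac1{24}$. Take $E$ from Lemma~\ref{lem:opposite} with $r=2h$. The points of $[0,1]$ within distance $h$ of $E\cup\{0,1\}$ have measure at most $2\cdot11h+2h=24h$. Let $x$ be any other point that is neither a sample nor the midpoint of a gap. Then Lemma~\ref{lem:opposite} applies to any two neurons of opposite signs with breakpoints in $W=[x-h,x+h]$.

Both labels occur in $W$ on each side of $x$, so $x\in(x_i,x_{i+1})$ for some $i\in[m-1]$. For $l\in\{i,i+1\}$, let $J_l$ be the largest open interval around $x_l$ that contains no sample labeled $-y_l$. Its endpoints are samples in $W$ labeled $-y_l$. Hence the leftmost maximizer $\tau_l$ of $y_lN$ on the closure of $J_l$ lies in $J_l$, and is the breakpoint of a neuron of sign $-y_l$. If $J_l$ also contained the breakpoint of a neuron of sign $y_l$, then Lemma~\ref{lem:opposite} would place a sample labeled $-y_l$ in $J_l$. Therefore $y_lN$ is concave on $J_l$.

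If $y_i=y_{i+1}$, concavity gives $y_iN(x)\ge1$, as required.

If $y_i\ne y_{i+1}$, then $N$ is both concave and convex on $(x_i,x_{i+1})$, so it is affine there. Since $y_iN$ decreases along this gap and $y_{i+1}N$ increases, we have $\tau_i\le x_i$ and $\tau_{i+1}\ge x_{i+1}$. By Lemma~\ref{lem:opposite}, $[\tau_i,\tau_{i+1}]$ contains support vectors of both labels. One labeled $y_l$ must lie between $\tau_l$ and $x_l$, endpoints included. At that support vector $y_lN$ equals $1$ by Eq.~(\ref{eq:slack}), and is at least $y_lN(x_l)\geq1$ by concavity. Thus $N(x_l)=y_l$ for both values of $l$, and $N$ changes sign exactly at the midpoint of the gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We may assume $\eta<\frac1{101}$, and we work on the event of Lemma~\ref{lem:gaps}. If $p\le\eta$, the proof of Theorem~\ref{thm:main} gives $\Lcl(N)\le8\eta$, and we are done.

Suppose $p>\eta$, and split $[0,1]$ into $\lfloor1/\eta\rfloor\le\sqrt m$ equal cells. Their length lies in $[\eta,2\eta]$. A given cell misses a given label with probability at most $(1-p\eta)^m\le\delta/m$. So, except with probability $2\delta/\sqrt m\le\delta/2$, every cell contains both labels. Proposition~\ref{prop:nn} then applies to every KKT point with $h=4\eta$, and $\Lcl(N)$ is within $96\eta$ of the clean error of the nearest neighbor rule.

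That rule errs on the whole of each $(-1)$-gap, on no part of a $(+1)$-gap, and on half of each gap between opposite labels. The two end gaps have length at most $\eta$ each, so its error is within $\eta$ of $\frac12(1+Q_{-1}-Q_{+1})$. This quantity is within $4\eta$ of $\frac12\big(1+p^2-(1-p)^2\big)=p$.
\end{proof}

\section{Proof of benign overfitting}\label{app:benign}

We first prove a deterministic statement. Let $\bar y=\frac1m\sum_iy_i$.

\begin{proposition}\label{prop:majority}
Let $\bx_1,\dots,\bx_m,\bx$ be unit vectors whose pairwise inner products are at most $\gamma$ in absolute value, where $6m\gamma<\bar y$. If $\btheta$ is feasible for Problem~(\ref{eq:margin}) and satisfies Eqs.~(\ref{eq:hidden}) and~(\ref{eq:slack}), then $N_\btheta(\bx)>0$.
\end{proposition}

\begin{proof}
Discard the neurons with $v_j=0$. Write $N=N_\btheta=\sum_js_j\sigma(g_j)$, where $g_j(\mathbf u)=|v_j|(\bw_j\cdot\mathbf u+b_j)$. Put
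\[
\alpha_{ij}=v_j^2\lambda_i\sigma'_{ij}\ge0,\qquad \beta_j=s_j\sum_iy_i\alpha_{ij},\qquad \xi_j=\gamma\sum_i\alpha_{ij}.
\]
Eq.~(\ref{eq:hidden}) says that $g_j(\mathbf u)=\beta_j+s_j\sum_iy_i\alpha_{ij}\,\bx_i\cdot\mathbf u$. Hence
\begin{equation}\label{eq:pre}
|g_j(\bx_i)-\beta_j-s_jy_i\alpha_{ij}|\le\xi_j,\qquad |g_j(\bx)-\beta_j|\le\xi_j.
\end{equation}
We claim that $\beta_j\ge-\xi_j$. Indeed, if $\beta_j<0$, then some $i$ has $s_jy_i=-1$ and $\alpha_{ij}>0$. For this $i$ we have $\sigma'_{ij}>0$, so $0\le g_j(\bx_i)\le\beta_j+\xi_j$.

It follows that Eq.~(\ref{eq:pre}) remains true with $\sigma(g_j)$ in place of $g_j$. Only negative values of $g_j$ need checking. If $g_j(\bx_i)<0$, then $\alpha_{ij}=0$ and $\beta_j<\xi_j$, so $|\beta_j|\le\xi_j$ as required. In the same way, $g_j(\bx)<0$ implies $|\beta_j|\le\xi_j$.

Now multiply by $s_j$ and sum over $j$. With $A_i=\sum_j\alpha_{ij}$, $A=\sum_iA_i$ and $B=\sum_js_j\beta_j=\sum_iy_iA_i$, we get
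\begin{equation}\label{eq:linear}
|N(\bx_i)-B-y_iA_i|\le\gamma A,\qquad |N(\bx)-B|\le\gamma A.
\end{equation}
If $A_i>0$, then $\lambda_i>0$ and so $y_iN(\bx_i)=1$. By Eq.~(\ref{eq:linear}) and Cauchy--Schwarz,
\[
A=\sum_iA_iy_iN(\bx_i)\ge B^2+\sum_iA_i^2-\gamma A^2\ge\frac{A^2}{2m}.
\]
Thus $A\le2m$, and $\gamma A<\bar y/3$.

Finally, $y_iA_i\ge y_i-\sigma(B)-\gamma A$ for every $i$. This is trivial when $y_i=-1$ and $A_i=0$. In all other cases $N(\bx_i)\ge y_i$, and it follows from Eq.~(\ref{eq:linear}). Summing over $i$ gives
\[
B+m\sigma(B)\ge m(\bar y-\gamma A)>\tfrac23m\bar y.
\]
So $B$ is positive and $B>\bar y/3>\gamma A$. By Eq.~(\ref{eq:linear}), $N(\bx)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
Take $\gamma=\kappa/(16m)$, so that $e^{-d\gamma^2/2}=\zeta$. By McDiarmid's inequality, $\bar y\ge\kappa/2>6m\gamma$ except with probability $e^{-\kappa^2m/8}$. By the cap bound, $|\bx_i\cdot\bx_l|\le\gamma$ for all $i\ne l$, except with probability $m^2\zeta$. Given a sample with both properties, a fresh input $\bx$ has $\max_i|\bx\cdot\bx_i|\le\gamma$ except with probability $2m\zeta$. Proposition~\ref{prop:majority} now proves the first assertion.

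For the second assertion, note that $\kappa\ge\frac12$ and that $\log(m/\epsilon)$ and $\log(m/\delta)$ are at least $\log2$. A large enough $C$ therefore gives $\zeta\le(\min\{\epsilon,\delta\}/m)^8$, so that $2m\zeta\le\epsilon$ and $m^2\zeta\le\delta/64$. Moreover,
\[
e^{-\kappa^2m/8}\le e^{-m/64}\,e^{-m/64}\le\delta e^{-1/32}\le\tfrac{63}{64}\delta.\qedhere
\]
\end{proof}

\end{document}
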